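# Near-linear approximate formulations for lot-sizing with constant batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lot-sizing over $n$ periods when any number of batches of size $C$ can be installed in each period. The exact linear programs of Pochet and Wolsey and of Stephan have size $\mathcal O(n^3)$ and $\mathcal O(n^2\min\{n,C\})$. For $0<\varepsilon\le1$ and $\kappa:=\varepsilon^{-1}\ln(1+\varepsilon C)$, we give a relaxation of size $\mathcal O(n\kappa\log^2(n+\kappa))$ that does not depend on the costs. Each of its points is matched by a convex combination of feasible plans with the same batch variables and at most $1+\varepsilon$ times the production and stock in every period. Hence its integrality gap is at most $1+\varepsilon$ for all nonnegative costs. For suitable demands, every relaxation with this matching property needs $\Omega(n\min\{n,\kappa\})$ inequalities, so for $\kappa\le n$ our size is worst-case optimal up to a factor $\mathcal O(\log^2n)$. If only the integrality gap is prescribed and $C\ge n$, we prove the worst-case lower bound $\Omega(n\min\{n,\varepsilon^{-1/2}\}/\log n)$.

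**Keywords:** approximate extended formulation, lot-sizing, constant batch size, lower bound

In the *lot-sizing problem with constant batches*, positive integer demands $d_1,\dots,d_n$ have to be met on time, and capacity is bought in batches of size $C\in\mathbb N$. Let $n\ge2$. With stock $s_t$, production $x_t$ and number of batches $y_t$, the problem reads

$$
\begin{aligned}
\text{(LCB)}\qquad \min\ &\sum_{t=1}^n(h_ts_t+p_tx_t+f_ty_t)\\
\text{s.t. }\ &s_0=s_n=0,\\
&s_{t-1}+x_t=d_t+s_t,\quad 0\le x_t\le Cy_t,\quad s_t\ge0,\quad y_t\in\mathbb Z_+,\qquad t=1,\dots,n.
\end{aligned}
$$

A feasible $z=(s,x,y)$ is called a *plan*, and $P$ is the convex hull of the plans. Cost vectors $c=(h,p,f)$ are nonnegative throughout, and $\mathrm{opt}(c)$ is the optimal value. The *size* of an extended formulation is its number of inequalities.

Pochet and Wolsey [7] wrote (LCB) as a linear program of size $\mathcal O(n^3)$. Stephan [9] reduced this to $\mathcal O(n^2\min\{n,C\})$ by merging regeneration intervals with the same first period and the same remainder modulo $C$. Such programs serve to strengthen multi-item models, where one copy per item is needed and size becomes the obstacle. Van Vyve and Wolsey [12] therefore proposed truncated formulations, in which one parameter trades size against strength, and tested them computationally. This leaves the question of how much size a guaranteed strength requires. Approximation schemes such as [5, 10] do not answer it, since they adapt their state space to the costs. We know of no published cost-independent relaxation of subquadratic size whose gap is arbitrarily close to one for all nonnegative costs.

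Fix $0<\varepsilon\le1$. We call a polyhedron $Q\supseteq P$ an *$\varepsilon$-relaxation* if for every $(s,x,y)\in Q$ there is $(s',x',y')\in P$ with

$$s'\le(1+\varepsilon)s,\qquad x'\le(1+\varepsilon)x,\qquad y'\le y .$$

Since batches may be left empty, one can always take $y'=y$. An $\varepsilon$-relaxation has *gap* at most $1+\varepsilon$, that is, $\min_{z\in Q}c\cdot z\ge\mathrm{opt}(c)/(1+\varepsilon)$ for all $c\ge0$. The gap is the usual measure for approximate formulations [2]. Our definition asks for more, because it allows no error in the integer variables.

We show that the size of $\varepsilon$-relaxations is governed by

$$\kappa:=\varepsilon^{-1}\ln(1+\varepsilon C).$$

Up to a constant factor, this is the number of remainders that can be told apart at relative precision $\varepsilon$. Theorem 1 gives the upper bound. Theorem 2 matches it up to a factor $\mathcal O(\log^2n)$ when $\kappa\le n$. Theorem 3 gives a weaker lower bound for relaxations of which only the gap is prescribed.

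Several tools are borrowed: geometric rounding from approximation schemes [5, 10], the passage from recursions to linear programs [6], nested search lists [3], and linearized comparator networks [4]. The lower bounds use Yannakakis' factorization [13] and a weighting argument in the style of [8].

We describe the formulation through its dual. Write $c^\varepsilon:=((1+\varepsilon)h,(1+\varepsilon)p,f)$ and $z^\varepsilon:=((1+\varepsilon)s,(1+\varepsilon)x,y)$, so that $c\cdot z^\varepsilon=c^\varepsilon\cdot z$.

**Lemma 1.** *Let $A\omega\le Fc$ be a linear system, and let $V$ be a component of $\omega$, with unit vector $e_V$. Suppose that for every $c\ge0$*

*(a) some solution has $V\ge\mathrm{opt}(c)$, and*

*(b) every solution has $V\le\mathrm{opt}(c^\varepsilon)$.*

*Then $Q:=\{z\mid z^\varepsilon\ge F^T\lambda,\ A^T\lambda=e_V\text{ for some }\lambda\ge0\}$ is an $\varepsilon$-relaxation.*

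*Proof.* Let $V(c)$ be the maximum of $V$. By duality it is the minimum of $c$ over $Q_0:=\{F^T\lambda\mid A^T\lambda=e_V,\ \lambda\ge0\}$. If $z\in P$, then $c\cdot z^\varepsilon\ge V(c)$ for all $c\ge0$ by (b). Hence $z^\varepsilon\in Q_0+\mathbb R^{3n}_+$, which means $z\in Q$. If $z\in Q$, then $c\cdot z^\varepsilon\ge V(c)\ge\mathrm{opt}(c)$ for all $c\ge0$ by (a). Hence $z^\varepsilon\in P+\mathbb R^{3n}_+$. $\square$

We next bring optimal plans into a convenient form. Put $h_0:=0$ and $D_k:=d_1+\dots+d_k$. The cheapest way to have a batch of size $w$ *arrive* in period $k$ costs

$$g_k(w):=\min_{t\le k}\bigl(f_t+w(p_t+h_t+\dots+h_{k-1})\bigr).$$

As a function of $w\ge0$, this is nonnegative, nondecreasing and concave. Under the costs $c^\varepsilon$ it becomes $g_k((1+\varepsilon)w)$.

A *schedule* lists the batches, of size at most $C$, that arrive in each period, in such a way that the resulting stocks $s_k$ are nonnegative and $s_n=0$. Its cost is $\sum_k h_ks_k$ plus $g_k(w)$ for each batch of size $w$ arriving in period $k$. Every schedule yields a plan of the same cost, so it costs at least $\mathrm{opt}(c)$. This stays true if stock may be discarded, because discarded units can be left out of their batches.

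For a residue $\rho$ modulo $C$, let

$$\sigma_k(\rho):=(\rho-D_k)\bmod C\in\{0,\dots,C-1\},\qquad N_k(\rho):=\frac{d_k+\sigma_k(\rho)-\sigma_{k-1}(\rho)}{C}\in\mathbb Z_+ .$$

These are the stock and the number of arrivals when only full batches are used, each as late as possible, and cumulative arrivals are congruent to $\rho$. Doing so in the periods of $(a,b]$ costs

$$r(a,b;\rho):=\sum_{k=a+1}^b\bigl(h_{k-1}\sigma_{k-1}(\rho)+N_k(\rho)\,g_k(C)\bigr).$$

Let $r^\varepsilon$ be the same sum with the stock terms multiplied by $1+\varepsilon$.

**Lemma 2.** *For every $c\ge0$ there are a schedule of cost $\mathrm{opt}(c)$ and a partition of $(0,n]$ into intervals $(\alpha,\beta]$ with $s_\alpha=s_\beta=0$, each of which has one of the following forms.*

*(i) All batches are full, and $s_j=\sigma_j(D_\alpha)$ for $\alpha\le j\le\beta$.*

*(ii) Exactly one batch is not full. It arrives in a period $k$ and has integer size $u+v<C$, where $v=s_k$ and $u\ge1$. Moreover, $s_j=\sigma_j(D_\alpha)$ for $\alpha\le j<k$, and $s_j=\sigma_j(D_\beta)$ for $k\le j\le\beta$.*

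*Proof.* We start with the classical argument [7]. Fix an optimal $y$ and take an optimal vertex $(s,x)$ of the remaining flow problem. It is integral. Cut the horizon wherever the stock is zero. Each interval contains at most one period with $0<x_t<Cy_t$, since otherwise production could be shifted in both directions between two such periods. Splitting each $x_t$ into batches gives an optimal schedule with at most one non-full batch per interval.

As long as a batch of size $w$ arrives in a period $k$ with $s_k\ge w$, postpone it to period $k+1$. It stays in its interval, and the cost does not rise because $g_{k+1}(w)\le g_k(w)+wh_k$. At the end, every batch is larger than the stock at the end of its arrival period. This gives $u\ge1$. It also gives $s_j<C$ for all $j$, because stock falls between arrivals. The stocks are therefore determined by their residues, which are as claimed. $\square$

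The non-full batch thus consists of a part $u$ that is needed at once and a part $v$ that goes to stock. We round the two parts separately. Let $L:=\lceil4/\varepsilon\rceil$, let $E\ge0$ be the least integer with $C\le L2^E$, and put

$$M_e:=\min\{L+2,\lfloor(C-1)/2^e\rfloor\},\qquad G:=\{i2^e\mid 0\le e\le E,\ 0\le i\le M_e\}.$$

Distinguishing the cases $C\le L$ and $C>L$ gives $|G|\le\sum_e(M_e+1)=\mathcal O(\kappa)$.

For integers $u,v\ge0$ with $w:=u+v<C$, let $e\ge0$ be least with $w\le L2^e$. Round $u$ and $v$ up to multiples $\hat u$ and $\hat v$ of $2^e$. Either $e=0$ or $2^e<2w/L\le\varepsilon w/2$. Hence

$$\hat u+\hat v\le(1+\varepsilon)w\qquad\text{and}\qquad\hat u+\hat v\le(L+2)2^e. \tag{1}$$

In particular, for every integer $0\le w<C$, the set $G\cup\{C-1\}$ has an element between $w$ and $(1+\varepsilon)w$.

A *block* is an interval $B=(a,b]\subseteq(0,n]$ whose length $|B|$ is a power of two dividing $a$. With all indices restricted to $\{0,\dots,n\}$, define the sets of residues

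$$\Gamma(j):=\{D_j\pm w\bmod C\mid w\in G\},\qquad \Gamma_B:=\bigcup_{a-|B|\le j\le b+|B|}\Gamma(j).$$

Then $\sum_B|\Gamma_B|=\mathcal O(n\kappa\log n)$.

Let $\delta^-=\delta^-_B(\rho)$ and $\delta^+=\delta^+_B(\rho)$ be the least nonnegative integers with $\rho-\delta^-\in\Gamma_B$ and $\rho+\delta^+\in\Gamma_B$. For $a\le j\le b$, the set $\Gamma_B$ contains $D_j+w$ for all $w\in G\cup\{C-1\}$. Hence

$$\sigma_j(\rho-\delta^-)=\sigma_j(\rho)-\delta^-,\qquad \sigma_j(\rho+\delta^+)=\sigma_j(\rho)+\delta^+\le(1+\varepsilon)\sigma_j(\rho). \tag{2}$$

Neither shift changes $N_j$ for $j\in B$. With $H_B:=h_a+\dots+h_{b-1}$, we obtain

$$r(a,b;\rho-\delta^-)=r(a,b;\rho)-\delta^-H_B,\qquad r(a,b;\rho+\delta^+)\le r^\varepsilon(a,b;\rho). \tag{3}$$

One inequality for each pair $(\hat u,\hat v)$ would make the size quadratic in $1/\varepsilon$. The concavity of $g_k$ lets us avoid this.

**Lemma 3.** *For every $M\ge0$ there is a homogeneous linear system with $\mathcal O((M+1)\log^2(M+2))$ nonzero coefficients, in variables $\phi_i,\psi_i,\chi_i$ $(0\le i\le M)$ and auxiliary variables, that implies*

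$$\phi_i+\psi_{i'}+\chi_{i+i'}\ge0\qquad\text{for all } i,i'\ge0\text{ with }i+i'\le M.$$

*Conversely, if $\phi,\psi,\chi$ satisfy these inequalities and the sequence $\chi$ is concave, they extend to a solution of the system.*

*Proof.* We first treat a square $0\le i,i'\le m$. Introduce variables $\bar\phi_i\le\phi_i$ and $\bar\psi_i\le\psi_i$. Feed the $m$ successive differences of $\bar\phi$ and those of $\bar\psi$ into Batcher's network [1], which merges two nondecreasing sequences with $\mathcal O(m\log(m+1))$ comparators. As in [4], a comparator with inputs $\zeta_1,\zeta_2$ and outputs $\zeta_-,\zeta_+$ is modelled by

$$\zeta_-\le\zeta_1,\qquad\zeta_-\le\zeta_2,\qquad\zeta_-+\zeta_+=\zeta_1+\zeta_2 .$$

For the outputs $o_1,\dots,o_{2m}$ of the network we require

$$\bar\phi_0+\bar\psi_0+o_1+\dots+o_w+\chi_w\ge0,\qquad w=0,\dots,2m,$$

using extra variables for the partial sums.

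Given $(i,i')$, mark the first $i$ wires of the first sequence and the first $i'$ wires of the second. Move the marks through the network, treating a marked wire as smaller than an unmarked one. No comparator increases the sum of the marked values, and the marks end on $o_1,\dots,o_{i+i'}$. Thus

$$\phi_i+\psi_{i'}\ge\bar\phi_i+\bar\psi_{i'}\ge\bar\phi_0+\bar\psi_0+o_1+\dots+o_{i+i'}\ge-\chi_{i+i'}.$$

For the converse, let $\bar\phi$ and $\bar\psi$ be the lower convex envelopes of $\phi$ and $\psi$, and let each comparator sort its inputs. Then $\bar\phi_0+\bar\psi_0+o_1+\dots+o_w$ equals $\bar\phi_i+\bar\psi_{i'}$ for some $i+i'=w$. Write $\bar\phi_i=\mathbb E\phi_I$ and $\bar\psi_{i'}=\mathbb E\psi_{I'}$ for random indices $I,I'$ with means $i,i'$. Concavity gives

$$\bar\phi_i+\bar\psi_{i'}+\chi_w\ge\mathbb E(\phi_I+\psi_{I'}+\chi_{I+I'})\ge0 .$$

Finally, the triangle $i+i'\le M$ consists of the square with $m=\lfloor M/2\rfloor$ and two translated triangles with parameter less than $M/2$. Recursion gives the stated size. $\square$

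We can now give the system. For $m=0,\dots,n$ let

$$
\begin{aligned}
S_m&:=\{\sigma_m(\rho)\mid\rho\in\Gamma_B\text{ for a block }B\text{ with endpoint }m\},\\
A_m&:=\{\sigma_m(\rho)\mid\rho\in\Gamma(j),\ |j-m|\le1\}.
\end{aligned}
$$

Note that $G\subseteq A_m\subseteq S_m$. The variables and their intended meanings are as follows.

- $\gamma_k(w)$, for $w\in G\cup\{C\}$, is the price $g_k(w)$.
- $R_B(\rho)$, for $B=(a,b]$ and $\rho\in\Gamma_B$, is the cost $r(a,b;\rho)$.
- $\pi_m(\sigma)$, for $\sigma\in S_m$, is the cost of ending period $m$ with stock $\sigma$, before paying for that stock.
- $\Phi_k(u)$, for $u\in G$, is the cost of meeting all but $u$ units of the demand up to period $k$.

The sums $H_B$ are also kept as variables, each defined from the two halves of $B$. System (S) consists of the constraints below, for all admissible indices.

$$\gamma_k(w)\le f_k+wp_k,\qquad \gamma_k(w)\le\gamma_{k-1}(w)+wh_{k-1}\quad(k\ge2), \tag{4}$$

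$$R_B(\rho)\le h_{k-1}\sigma_{k-1}(\rho)+N_k(\rho)\gamma_k(C),\qquad B=(k-1,k], \tag{5}$$

$$R_B(\rho)\le\sum_{B'\text{ half of }B}\Bigl(R_{B'}\bigl(\rho-\delta^-_{B'}(\rho)\bigr)+\delta^-_{B'}(\rho)H_{B'}\Bigr),\qquad|B|\ge2, \tag{6}$$

$$\pi_0(0)\le0,\qquad\pi_m(\sigma)\le\pi_m(\sigma'),\qquad\sigma<\sigma'\text{ consecutive in }S_m, \tag{7}$$

$$\pi_b(\sigma_b(\rho))\le\pi_a(\sigma_a(\rho))+R_B(\rho),\qquad B=(a,b],\ \rho\in\Gamma_B, \tag{8}$$

$$\Phi_k(u)\le\pi_{k-1}(\sigma)+h_{k-1}\sigma+\Bigl\lceil\frac{(d_k-\sigma-u)^+}{C}\Bigr\rceil\gamma_k(C),\qquad\sigma\in\{0,\ \sigma_{k-1}(D_k-u)\}, \tag{9}$$

$$\pi_k(i'2^e)\le\Phi_k(i2^e)+\gamma_k((i+i')2^e),\qquad 0\le e\le E,\ i,i'\ge0,\ i+i'\le M_e. \tag{10}$$

For each $k$ and $e$, the family (10) is not written out. It is replaced by the system of Lemma 3 with $\phi_i=\Phi_k(i2^e)$, $\psi_i=-\pi_k(i2^e)$ and $\chi_i=\gamma_k(i2^e)$. The objective variable is $V:=\pi_n(0)$.

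By (3)–(6) and induction, every solution of (S) satisfies

$$\gamma_k(w)\le g_k(w),\qquad R_{(a,b]}(\rho)\le r(a,b;\rho). \tag{11}$$

Moreover, (4)–(6) hold when all of (11) are equations.

The next lemma shows that (S) can follow full batches away from any period with zero stock, and towards any such period, without accumulating rounding errors.

**Lemma 4.** *Let $c\ge0$ and $\sigma\in A_m$. Every solution of (S) has the following properties.*

*(a) If $\alpha\le m$ and $\sigma\le\sigma_m(D_\alpha)$, then $\pi_m(\sigma)\le\pi_\alpha(0)+r(\alpha,m;D_\alpha)$.*

*(b) If $m\le\beta$ and $\sigma\ge\sigma_m(D_\beta)$, then $\pi_\beta(0)\le\pi_m(\sigma)+r^\varepsilon(m,\beta;D_\beta)$.*

*Proof.* Cut an interval $(a,b]$ at the point $\mu\in[a,b]$ that is divisible by the highest power of two, taking $\mu=0$ if $a=0$. The binary expansions of $\mu-a$ and $b-\mu$ split the interval into *rising* blocks of strictly increasing lengths, followed by *falling* blocks of strictly decreasing lengths. Either group may be empty. As the lengths are powers of two, $\Gamma_B$ contains $\Gamma(a)$ for every rising block and $\Gamma(b)$ for every falling block. Also, the sets $\Gamma_B$ grow along the rising blocks and shrink along the falling blocks.

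(a) Split $(\alpha,m]$ and let $\rho:=D_\alpha$. Apply (8) with $\rho$ on the rising blocks, and with $\rho-\delta^-_B(\rho)$ on each falling block $B$. The shifts are nondecreasing in time. By (2), we therefore reach every block boundary with at least the stock needed for the next block, and (7) bridges the difference.

We also reach $m$ with stock at least $\sigma$. This is clear if there is no falling block. Otherwise, $D_m+\sigma\in\Gamma_B$ for the last block $B$, so $\delta^-_B(\rho)\le\sigma_m(\rho)-\sigma$. Adding the inequalities and using (3) and (11) proves (a).

(b) Split $(m,\beta]$ and let $\rho:=D_\beta$. Apply (8) with $\rho+\delta^+_B(\rho)$ on each rising block $B$, and with $\rho$ on the falling blocks. If $B$ is the first rising block, then $D_m+\sigma\in\Gamma_B$, so $\delta^+_B(\rho)\le\sigma-\sigma_m(\rho)$. Thus the stock $\sigma$ suffices to start, as it also does when there is no rising block. The shifts are nonincreasing in time, so (7) again bridges all boundaries. Now (3) and (11) prove (b). $\square$

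**Theorem 1.** *For all positive integer demands, every batch size $C$ and every $0<\varepsilon\le1$, Lemma 1 applied to (S) yields an $\varepsilon$-relaxation of (LCB). Its extended formulation has $\mathcal O(n\kappa\log^2(n+\kappa))$ variables, constraints and nonzero coefficients.*

*Proof.* There are $\mathcal O(n\kappa\log n)$ constraints (4)–(9), each with a bounded number of terms. The systems that replace (10) contribute $\mathcal O(n\kappa\log^2(\kappa+2))$ nonzero coefficients. Transposition preserves these bounds. It remains to verify the two conditions of Lemma 1.

For condition (a), choose $\gamma$ and $R$ so that (11) holds with equality. Then (7)–(10) are the potential inequalities of a digraph on the variables $\pi$ and $\Phi$, with nonnegative arc lengths. An arc (7) discards stock, and an arc (8) uses full batches. An arc (9) followed by an arc (10) meets the demand of period $k$ with full batches and one batch of size less than $C$, and leaves at least the stated stock.

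Every path from $\pi_0(0)$ to $\pi_n(0)$ therefore describes a schedule with discarding, and has length at least $\mathrm{opt}(c)$. Give each node the minimum of $\mathrm{opt}(c)$ and its distance from $\pi_0(0)$. These values satisfy (7)–(10) and have $V=\mathrm{opt}(c)$. Since $g_k$ is concave, Lemma 3 supplies the auxiliary variables.

For condition (b), take any solution of (S), and apply Lemma 2 to the costs $c^\varepsilon$. It suffices to show, for each interval $(\alpha,\beta]$, that $\pi_\beta(0)-\pi_\alpha(0)$ is at most the cost of that interval under $c^\varepsilon$. For an interval of form (i), this follows from Lemma 4(a) with $m=\beta$ and $\sigma=0$.

Consider form (ii). Put $\rho:=D_\alpha$, $\rho':=D_\beta$, $\sigma:=\sigma_{k-1}(\rho)$ and $w:=u+v$. Let $N$ be the number of full batches arriving in period $k$, so that $\sigma+NC+u=d_k$. The cost of the interval is at least

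$$W:=r^\varepsilon(\alpha,k-1;\rho)+(1+\varepsilon)h_{k-1}\sigma+Ng_k(C)+g_k((1+\varepsilon)w)+r^\varepsilon(k,\beta;\rho').$$

Round $u,v$ to $\hat u,\hat v$ as in (1).

*Case 1: $\hat u+\hat v<C$.* By (1), the pair $(\hat u,\hat v)$ occurs in (10). Let $\hat\sigma:=\max\{0,\sigma-(\hat u-u)\}$. This is $0$ or $\sigma_{k-1}(D_k-\hat u)$, so it lies in $A_{k-1}$ and occurs in (9) for $\hat u$. Furthermore, $\hat\sigma\le\sigma$ and $d_k-\hat\sigma-\hat u\le NC$. Using Lemma 4(a), (9), (10) and Lemma 4(b) in turn, we get

$$
\begin{aligned}
\pi_{k-1}(\hat\sigma)&\le\pi_\alpha(0)+r(\alpha,k-1;\rho),\\
\Phi_k(\hat u)&\le\pi_{k-1}(\hat\sigma)+h_{k-1}\sigma+Ng_k(C),\\
\pi_k(\hat v)&\le\Phi_k(\hat u)+g_k((1+\varepsilon)w),\\
\pi_\beta(0)&\le\pi_k(\hat v)+r^\varepsilon(k,\beta;\rho').
\end{aligned}
$$

Their sum gives $\pi_\beta(0)-\pi_\alpha(0)\le W$.

*Case 2: $\hat u+\hat v\ge C$.* Here the rounded batch may not fit. We fill the batch instead and discard a surplus in an earlier period, where the stock is small.

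By (1), $C\le(1+\varepsilon)w$. Let $\Delta:=C-w\ge1$, so that $\rho'\equiv\rho-\Delta$. As $v+\Delta<C$, we have $\sigma_k(\rho)=v+\Delta$ and $N_k(\rho)=N+1$. Hence

$$W\ge r^\varepsilon(\alpha,k;\rho)+r^\varepsilon(k,\beta;\rho'). \tag{12}$$

Let $m$ be the last index in $\{\alpha,\dots,k-1\}$ with $\sigma_m(\rho)<\Delta$. It exists because $\sigma_\alpha(\rho)=0$. For $m<j\le k$ we have $\sigma_j(\rho')=\sigma_j(\rho)-\Delta$. Therefore $N_j(\rho')=N_j(\rho)$ for $m+1<j\le k$, and

$$r^\varepsilon(m+1,k;\rho')\le r^\varepsilon(m+1,k;\rho). \tag{13}$$

The number

$$\tau:=N_{m+1}(\rho)C-d_{m+1}=\sigma_{m+1}(\rho)-\sigma_m(\rho)$$

lies strictly between $0$ and $C$. Thus $N_{m+1}(D_m)=N_{m+1}(\rho)$ and $\tau=\sigma_{m+1}(D_m)\in A_{m+1}$. Also $\tau>\sigma_{m+1}(\rho)-\Delta=\sigma_{m+1}(\rho')$.

Now use Lemma 4(a), then (8) for the block $(m,m+1]$ and the residue $D_m$, and then Lemma 4(b):

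$$
\begin{aligned}
\pi_m(0)&\le\pi_\alpha(0)+r(\alpha,m;\rho),\\
\pi_{m+1}(\tau)&\le\pi_m(0)+r(m,m+1;\rho),\\
\pi_\beta(0)&\le\pi_{m+1}(\tau)+r^\varepsilon(m+1,\beta;\rho').
\end{aligned}
$$

With (12) and (13), their sum gives $\pi_\beta(0)-\pi_\alpha(0)\le W$. $\square$

We turn to lower bounds, and assume $n\ge4$. Suppose that a polyhedron $Q$ has an extended formulation of size $\nu$. By Farkas' lemma, the matrix of slacks of any finite set of valid inequalities at any finite set of points of $Q$ is a sum of $\nu+1$ nonnegative matrices of rank at most one [13, 2].

If $Q\supseteq P$ has gap at most $1+\varepsilon$, then $y_t\ge0$ is valid for $Q$. Take the plans that produce everything in period 1 and install one empty batch in a single period $t\ge2$. They give an identity matrix of order $n-1$, so always

$$\nu\ge n-2. \tag{14}$$

Both theorems below use the following instance. Let $2\le m\le n/2$, let $q:=n-m-1\ge n/4$, and let $0=a_0<a_1<\dots<a_m\le C$ be integers. With $K:=\lceil(q+1)/C\rceil$, put

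$$d_1:=KC-q,\qquad d_2=\dots=d_{q+1}:=1,\qquad d_{q+1+j}:=a_j-a_{j-1}\quad(j=1,\dots,m).$$

Let $I:=\{2,\dots,q+1\}$. For $S\subseteq I$ and $2\le l\le m$, every plan satisfies

$$a_l\Bigl(y_1+\sum_{i\in S}y_i\Bigr)+\sum_{i\in I\setminus S}x_i+\sum_{j=0}^{l-1}(a_l-a_j)\,y_{q+2+j}\ \ge\ (K+1)a_l. \tag{15}$$

To see this, let $j$ be least with $y_{q+2+j}\ge1$, or $j=m$ if there is no such index. The first $q+1$ periods then produce at least $KC+a_j$. With $Y:=y_1+\sum_{i\in S}y_i$, the first two terms of (15) are at least

$$a_lY+(KC+a_j-CY)^+\ge Ka_l+\min\{a_l,a_j\}.$$

The last term is at least $(a_l-a_j)^+$, which proves (15).

For $i\in I$ and $1\le j<m$, let $z^{ij}$ be the plan with $K$ full batches in period 1, one batch of size $a_j$ in period $i$, and one batch of size $a_m-a_j$ in period $q+2+j$. The slack of (15) at $z^{ij}$ is

$$(a_l-a_j)^+\ \text{ if }i\in S,\qquad(a_j-a_l)^+\ \text{ if }i\notin S. \tag{16}$$

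Below, expectations refer to a uniformly random $S\subseteq I$, and $[\,\cdot\,]$ denotes an indicator.

**Theorem 2.** *For all $n\ge4$, $C\ge1$ and $0<\varepsilon\le1$ there are positive integer demands for which every extended formulation of an $\varepsilon$-relaxation has size $\Omega(n\min\{n,\kappa\})$, with an absolute constant.*

*Proof.* Let $m:=\min\{\lfloor\kappa/6\rfloor,\lfloor n/2\rfloor\}$. By (14) we may assume $m\ge2$. Put $a_1:=1$ and $a_{j+1}:=\lceil(1+6\varepsilon)a_j\rceil$. By induction,

$$a_m\le\frac{(1+6\varepsilon)^m-1}{6\varepsilon}\le\frac{\exp(\varepsilon\kappa)-1}{6\varepsilon}\le C .$$

An $\varepsilon$-relaxation satisfies (15) with the coefficients of $x$ multiplied by $1+\varepsilon$. The resulting slack matrix $T(i,j;S,l)$ is (16) plus $\varepsilon a_j[i\notin S]$. With $w_j:=a_{j+1}-a_j$, it has three properties:

- $T(i,j;S,l)=0$ if $i\in S$ and $j\ge l$;
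- $T(i,j;S,j+1)=w_j$ if $i\in S$;
- $T(i,j;S,j+1)\le w_j/6$ if $i\notin S$.

Consider the linear functional

$$\Psi(X):=\sum_{j=1}^{m-1}\sum_{i\in I}\frac1{w_j}\,\mathbb E\Bigl[X(i,j;S,j+1)\bigl([i\in S]-3[i\notin S]\bigr)\Bigr].$$

Then $\Psi(T)\ge q(m-1)/4$. We show that $\Psi(X)\le2$ for every matrix $X=\xi(i,j)\eta(S,l)\le T$ with $\xi,\eta\ge0$. This gives $\nu+1\ge q(m-1)/8$, which together with (14) proves the theorem.

Let $I_j$ be the set of $i$ such that $\xi(i,j)>0$ and $\eta(S,j+1)>0$ for some $S\ni i$. Pairs $(i,j)$ with $i\notin I_j$ contribute at most zero to $\Psi(X)$. Put $U_j:=\bigcup_{j'>j}I_{j'}$. By the first property of $T$,

$$\eta(S,j+1)>0\ \Longrightarrow\ S\cap U_j=\emptyset .$$

In particular, the sets $I_j$ are pairwise disjoint.

Fix $j$ with $I_j\ne\emptyset$. Let $\xi^*:=\max_{i\in I_j}\xi(i,j)$ and $t_i:=\xi(i,j)/\xi^*\in(0,1]$, and put

$$Z:=\sum_{i\in I_j}t_i\bigl([i\in S]-3[i\notin S]\bigr).$$

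The last two properties of $T$ give $\xi^*\eta(S,j+1)\le w_j$. As $Z$ is independent of $S\cap U_j$, the index $j$ contributes at most $2^{-|U_j|}\,\mathbb EZ^+$.

Write $Z=Z_0-t$ with $t:=\sum_{i\in I_j}t_i$. Then $Z_0$ is a sum of independent symmetric terms $\pm2t_i$, so $\mathbb EZ_0^2\le4t$. Since $(Z_0-t)^+\le Z_0^2/(4t)$, we get $\mathbb EZ^+\le1$. The numbers $|U_j|$ are distinct for the indices $j$ with $I_j\neq\emptyset$. Hence $\Psi(X)\le1+\frac12+\frac14+\dots=2$. $\square$

If only the gap is prescribed, the zero entries of $T$ disappear. A power of $1/\varepsilon$ is nevertheless unavoidable.

**Theorem 3.** *For all $n\ge4$, $C\ge n$ and $0<\varepsilon\le1$ there are positive integer demands for which every extended formulation of a polyhedron $Q\supseteq P$ with gap at most $1+\varepsilon$ has size $\Omega(n\min\{n,\varepsilon^{-1/2}\}/\log n)$, with an absolute constant.*

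*Proof.* Let $m:=\min\{\lfloor(40\varepsilon)^{-1/2}\rfloor,\lfloor n/2\rfloor\}$, and again assume $m\ge2$. Take $a_j:=j$ and note that $K=1$. The polyhedron $Q$ satisfies (15) with right-hand side $2l/(1+\varepsilon)$. So the slack matrix $T$ exceeds (16) by an amount between $0$ and $\delta:=2\varepsilon m\le1/(20m)$, and its entries are at most $m$. Let

$$\Psi(X):=\sum_{l=2}^m\sum_{i\in I}\mathbb E\Bigl[X(i,l-1;S,l)\bigl([i\in S]-6[i\notin S]\bigr)-4[i\in S]\sum_{j=l}^{m-1}X(i,j;S,l)\Bigr].$$

Then $\Psi(T)\ge q(m-1)(\frac12-3\delta-2m\delta)\ge q(m-1)/4$. It suffices to show that $\Psi(X)=\mathcal O(\log n)$ for every $X=\xi(i,j)\eta(S,l)\le T$ with $\xi,\eta\ge0$.

Scale so that $\max\xi=1$. Then $\eta\le m$, and the rows with $\xi\le n^{-3}$ contribute at most $qm^2n^{-3}\le1$ in total. The other rows fall into $\mathcal O(\log n)$ groups of the form $\theta/2<\xi\le\theta$.

Fix a group. Let $I_l$ be the set of $i$ for which the row $(i,l-1)$ belongs to it, and let $U_l:=\bigcup_{l'>l}I_{l'}$. In the column $(S,l)$, the group contributes at most $\theta\eta(S,l)Z_l$, where

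$$Z_l:=|I_l\cap S|-3|I_l\setminus S|-2|U_l\cap S| .$$

If $Z_l>0$, then $I_l\not\subseteq U_l$. In that case any $i\in I_l$ gives $\theta\eta(S,l)\le2T(i,l-1;S,l)\le4$.

Next, $Z_l^+\le\exp(Z_l/2)$, and $\mathbb E\exp(Z_l/2)$ is a product with one factor for each element of $I_l\cup U_l$. Each factor is at most $\frac12(\exp(\frac12)+\exp(-\frac32))<0.94$. The sizes $|I_l\cup U_l|$ are distinct for the indices $l$ with $I_l\not\subseteq U_l$. So the group contributes at most $4\sum_{k\ge1}0.94^k<63$. $\square$

## 1 Extensions

We end with one consequence and two directions that remain open.

Suppose that several items, each described by a system (LCB) with nonnegative costs, are linked by linear constraints on their $y$-variables, as when they share machines or vehicles. Let $v^*$ be the bound obtained by replacing every single-item set by its convex hull. This is the Dantzig–Wolfe bound. Using the formulation of Theorem 1 for each item instead gives a bound between $v^*/(1+\varepsilon)$ and $v^*$. Indeed, each item's point can be replaced by a point of its convex hull with the same $y$, which preserves the linking constraints and raises the cost by a factor of at most $1+\varepsilon$. The linear constraints of (LCB) may be added without losing this guarantee, and the result is then a valid mixed integer formulation.

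For $\kappa\le n$, Theorems 1 and 2 place the worst-case size of an $\varepsilon$-relaxation between $\Omega(n\kappa)$ and $\mathcal O(n\kappa\log^2n)$. In particular, the dependence on $\log C$ is real: for fixed $\varepsilon$ and $C=2^n$, quadratic size is necessary. When only the gap is prescribed, our bounds do not match. The exponent of $1/\varepsilon$ lies between $1/2$ and $1$, and we do not know whether the factor $\log C$ is needed.

The construction does not cover upper bounds on $y$ or backlogging, for which Van Vyve [11] gives cubic algorithms. With upper bounds, batches compete for production periods and no longer have individual prices $g_k(w)$. With backlogging, a shortage carries a cost of its own, and the one-sided rounding of Lemma 4 does not apply as it stands. We leave open whether these variants have $\varepsilon$-relaxations of near-linear size.
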